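\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\title{An elementary proof of the R\'enyi uncertainty relations\\
and of their domain of validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zozor, Portesi and Vignat showed that the product of the R\'enyi entropy powers,
of indices $\alpha$ and $\beta$, of a wavefunction on $\R^d$ and of its Fourier
transform has an explicit positive lower bound if $1/\alpha+1/\beta\ge2$ (both
factors being finite), and can be arbitrarily small otherwise. Their proof uses
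the Babenko--Beckner inequality for the first statement, and Student-$t$ states
and Bessel functions for the second. We prove both, with the same constants,
without assuming the former or using the latter. The bound comes from the second
derivative test on polynomials times Gaussians, with an induction on the degree.
The counterexample is a sum of two Gaussians. We also recover their bound for
Fourier series, and show that in this case too there is no positive bound when
$1/\alpha+1/\beta<2$.

\medskip\noindent
\emph{Keywords:} entropic uncertainty relation, R\'enyi entropy, sharp
Hausdorff--Young inequality.
\end{abstract}

\section{Introduction}

The uncertainty principle forbids a quantum state from being sharply localized in
both position and momentum. When localization is measured by R\'enyi entropies,
an index has to be chosen for each observable, and not every choice gives a true
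statement. Zozor, Portesi and Vignat \cite{ZPV} determined exactly which choices
do, and gave a lower bound for each of them.

The work behind their theorem lies in two places. The lower bound rests on the
sharp Hausdorff--Young inequality, and for conjugated indices it is a restatement
of that inequality. A proof that quotes it therefore leaves out the main
difficulty, and we prove it here, in about a page. The absence of a bound for the
remaining indices rests on computations with special functions, which we replace
by three norm estimates. Besides textbook calculus, integration and Fourier
analysis, we assume only the density of the span of the Hermite functions and,
at the Shannon point, the law of large numbers.

Section~\ref{sec:previous} fixes the notation and reviews the earlier proofs.
Section~\ref{sec:results} states the results, explains the arguments and says
which ingredients are borrowed. Section~\ref{sec:conclusions} concludes. The
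complete proofs are in the appendices.

\section{Previous results and their proofs}
\label{sec:previous}

A \emph{state} is a unit vector $\Psi$ of $L^2(\R^d)$ (continuous--continuous
case) or of $\ell^2(\Zset^d)$ (discrete--continuous case, which includes finite
alphabets). Its Fourier transform is, respectively,
\[
\wh\Psi(\xi)=(2\pi)^{-d/2}\int_{\R^d}\Psi(x)e^{-ix\cdot\xi}\,dx
\qquad\text{or}\qquad
\wh\Psi(\xi)=(2\pi)^{-d/2}\sum_{k\in\Zset^d}\Psi(k)e^{-ik\cdot\xi},
\]
with $\xi\in\R^d$ in the first case and $\xi\in[-\pi,\pi)^d$ in the second. The
R\'enyi entropy and entropy power are
\begin{equation}\label{eq:N}
H_\lambda(\Psi)=\frac{2\lambda}{1-\lambda}\ln\|\Psi\|_{2\lambda},
\qquad N_\lambda(\Psi)=e^{H_\lambda(\Psi)/d}.
\end{equation}
As usual, $H_0$ is the logarithm of the measure of $\{\Psi\ne0\}$,
$H_\infty=-2\ln\|\Psi\|_\infty$, and $H_1=\int-|\Psi|^2\ln|\Psi|^2$. We set
$H_1=+\infty$ if the positive part of its integrand is not integrable. Then
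$N_\lambda^{-d}$ is the power mean of order $\lambda-1$ of $|\Psi|^2$ under the
probability density $|\Psi|^2$. By Jensen's inequality,
\begin{equation}\label{eq:mono}
N_\lambda(\Psi)\ \text{ is non-increasing in }\lambda\in[0,\infty].
\end{equation}

The index conjugated to $\alpha\ge1/2$ is $\tilde\alpha=\alpha/(2\alpha-1)$. Put
\[
B(\alpha)=B(\tilde\alpha)=\pi\,\alpha^{\frac1{2(\alpha-1)}}\,
\tilde\alpha^{\frac1{2(\tilde\alpha-1)}},
\]
extended by continuity to $B(1/2)=2\pi$ and $B(1)=e\pi$. On $\R^d$, the relation
$N_\alpha(\Psi)N_{\tilde\alpha}(\wh\Psi)\ge B(\alpha)$ appears in \cite{Bia,ZV},
and for $\alpha=1$ in \cite{Bec,BM}. It is derived from the sharp
Hausdorff--Young inequality of Babenko \cite{Bab} and Beckner \cite{Bec}, for
which we know three types of proof covering all exponents.

Beckner proves a two-point inequality, tensorizes it, and passes to the Gaussian
limit by the central limit theorem. Lieb \cite{Lie} constructs a maximizer in
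$L^p$ for a regularized kernel and identifies it by doubling the variables.
Janson \cite{Jan} uses a monotone flow; see also Hu \cite{Hu} and Ivanisvili and
Volberg \cite{IV}. The closest work to ours is the recent flow proof of Qiu and
Xiong \cite{QX}, which also covers noncommutative spaces. They multiply the
function by a Gaussian window and prove a differential inequality in the
parameters of the window. They then integrate over its centre, show that the
integral is monotone in its width, and compute the limits at zero and infinite
width.

For the negative statement, Ref.~\cite{ZPV} expresses the entropies of
Student-$t$ states through Gamma functions and integrals of powers of Bessel
functions. It then studies their behavior at a critical degree of freedom,
separately for $\beta>1$, $\beta<1$ and $\beta=1$.

\section{Uncertainty relations for arbitrary indices}
\label{sec:results}

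Divide the quadrant of indices $(\alpha,\beta)\in[0,\infty)^2$ into
\[
\D=\{1/\alpha+1/\beta\ge2\}\qquad\text{and}\qquad\D_0=\{1/\alpha+1/\beta<2\},
\]
with $1/0=\infty$. Their common boundary is the conjugacy curve $\C$.

\subsection{Continuous--continuous case}

The following two statements are Results 1 and 2 of \cite{ZPV}. They hold in
every dimension $d\ge1$.

\begin{result}\label{res:1}
Let $(\alpha,\beta)\in\D$. Every state $\Psi\in L^2(\R^d)$ for which the two
factors are finite satisfies
\[
N_\alpha(\Psi)\,N_\beta(\wh\Psi)\ \ge\ B\bigl(\max\{\alpha,\beta,\tfrac12\}\bigr).
\]
\end{result}

The right-hand side is the bound $B_{\alpha,\beta}$ of \cite{ZPV}, with its three
cases merged. The finiteness assumption only sets aside products that are
infinite or of the form $0\cdot\infty$.

The proof, in Appendix~\ref{app:1}, starts from the following observation. Up to
translations, dilations and scalar factors, the nonzero products of a polynomial
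of degree at most $n$ and a real Gaussian form a compact set. A maximizer of the
Hausdorff--Young ratio in this class therefore exists automatically. If we
slightly penalize the coefficients of degree $n$, the second derivative test
shows that they vanish at the maximum. The degree thus drops, and by induction
Gaussians are optimal.

The differential inequality used in this test (Lemma~\ref{lem:L}) is not new. It
is the scalar form of the one behind the flows of \cite{Jan,IV,QX}, and we derive
it from the Cauchy--Schwarz inequality. The penalty imitates the usual proof of
the weak maximum principle. What we have not found in the literature is the
finite-dimensional maximization with induction on the degree. It uses the
differential inequality at a single point, so that the flow and its two limits
are no longer needed.

\begin{result}\label{res:2}
Let $(\alpha,\beta)\in\D_0$. There are states in $L^2(\R^d)$, each a sum of two
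Gaussians, for which the positive product $N_\alpha(\Psi)N_\beta(\wh\Psi)$ is
arbitrarily small.
\end{result}

The proof, in Appendix~\ref{app:2}, adds a narrow peak to a fixed Gaussian. The
peak carries almost no probability, but it drives one entropy power to zero while
the other stays bounded. Sums of two Gaussians of very different widths were used
by Wigderson and Wigderson \cite{WW}, and then in \cite{HLW,Tan}, for norm
inequalities that are symmetric in $\Psi$ and $\wh\Psi$. Their two Gaussians have
equal $L^2$ norms. We choose unequal weights, which covers all of $\D_0$ at once.

\subsection{Discrete--continuous case}

\begin{result}\label{res:3}
If $(\alpha,\beta)\in\D$, every state $\Psi\in\ell^2(\Zset^d)$ for which the two
factors are finite satisfies $N_\alpha(\Psi)N_\beta(\wh\Psi)\ge2\pi$. If
$(\alpha,\beta)\in\D_0$, the product can be arbitrarily small as $\Psi$ ranges
over the states of $\ell^2(\Zset^d)$.
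\end{result}

The first statement is Result 3 of \cite{ZPV}; a state supported at one point
gives equality. The second answers a question left open there. In
Appendix~\ref{app:3} both are deduced from the continuous case by standard
transference arguments.

\section{Conclusions}
\label{sec:conclusions}

Both sides of the conjugacy curve can be treated by elementary operations on
Gaussians. Multiplying a Gaussian by a polynomial never increases the
Hausdorff--Young ratio, and this gives the uncertainty relations in $\D$. Adding
a second Gaussian rules out any such relation in $\D_0$. The constants obtained
are those of \cite{ZPV}. We do not determine the optimal constants on $\R^d$ for
indices in $\D\setminus\C$.

\appendix

\section{Proof of Result \ref{res:1}}
\label{app:1}

Throughout the appendices,
\[
1\le p<2<q\le\infty,\qquad \frac1p+\frac1q=1,\qquad
\theta=\frac1p-\frac12=\frac12-\frac1q,\qquad g(x)=e^{-|x|^2/2}.
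\]
Since $\wh g=g$ and $\|g\|_r=(2\pi/r)^{d/(2r)}$, the Gaussian ratio is
\[
K:=\|\wh g\|_q/\|g\|_p=B(p/2)^{-d\theta}.
\]

\subsection{The sharp Hausdorff--Young inequality}

For $a>0$ and $b\in\R^d$, put
\[
G_{a,b}(x)=e^{-a|x|^2+b\cdot x},\qquad L=p\,\partial_a+\Delta_b,\qquad
V(f)=\|\wh f\|_q^p,\qquad W(f)=\|f\|_p^p.
\]

\begin{lemma}\label{lem:L}
Let $p>1$ and let $P\ne0$ be a complex polynomial. As functions of $(a,b)$,
$W=W(PG_{a,b})$ and $V=V(PG_{a,b})$ are of class $C^2$ and satisfy $LW=0$ and
$LV\ge0$.
\end{lemma}

\begin{proof}
We have $W=\int|P|^pG_{a,b}^p\,dx$ and
$L\,G_{a,b}^p=(-p^2|x|^2+p^2|x|^2)G_{a,b}^p=0$, so $LW=0$.

Let $u$ be the Fourier transform of $PG_{a,b}$, and $I=\int|u|^q\,d\xi$. The
function $u$ is a nonzero polynomial times a modulated Gaussian, depending
smoothly on $(a,b)$, and $z\mapsto|z|^q$ is $C^2$ because $q>2$. Hence the
derivatives of $|u|^q$ of order at most two have Gaussian decay in $\xi$, locally
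uniformly in $(a,b)$. We may therefore differentiate $I$ twice under the integral
sign, and $\int\Delta_\xi|u|^q\,d\xi=0$.

From the definition of $u$,
\[
\partial_au=\Delta_\xi u,\qquad \nabla_bu=i\nabla_\xi u,\qquad
\Delta_bu=-\Delta_\xi u.
\]
Outside the null set $\{u=0\}$, write $\nabla_\xi u/u=X+iY$ with $X,Y\in\R^d$, and
$Z=\re(\Delta_\xi u/u)$. Differentiating $|u|^q=\exp(q\re\log u)$ gives
\begin{align*}
\partial_a|u|^q&=q|u|^qZ, &
\Delta_\xi|u|^q&=q|u|^q\bigl(Z+(q-1)|X|^2+|Y|^2\bigr),\\
\nabla_b|u|^q&=-q|u|^qY, &
\Delta_b|u|^q&=q|u|^q\bigl(-Z+|X|^2+(q-1)|Y|^2\bigr).
\end{align*}
As $(p-1)(q-1)=1$, it follows that
\[
L|u|^q=(p-1)\Delta_\xi|u|^q+q(q-p)|u|^q|Y|^2 .
\]
Thus $LI=q(q-p)\int|u|^q|Y|^2$ and $\nabla_bI=-q\int|u|^qY$. Since $V=I^{p/q}$,
\begin{align*}
LV&=\frac pq\,I^{p/q-2}\Bigl(I\,LI-\frac{q-p}q\,|\nabla_bI|^2\Bigr)\\
&=p(q-p)\,I^{p/q-2}\Bigl(\int|u|^q\int|u|^q|Y|^2-\Bigl|\int|u|^qY\Bigr|^2\Bigr),
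\end{align*}
which is nonnegative by the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[Babenko--Beckner inequality]\label{lem:HY}
For every $f\in L^p(\R^d)\cap L^2(\R^d)$, $\|\wh f\|_q\le K\|f\|_p$.
\end{lemma}

\begin{proof}
For $p=1$ we have $K=(2\pi)^{-d/2}$, and this is the triangle inequality. Let
$p>1$. Denote by $\G_n$ the set of functions $f=PG_{a,b}$ with $P\ne0$ and
$\deg P\le n$. For such an $f$, let $|P_n|$ be the Euclidean norm of the
coefficients of degree exactly $n$ of $P$, and put
\[
U(f)=a^{-np/2}\,|P_n|^p\,W(G_{a,b}).
\]
For fixed $P$, the identity $LW(G_{a,b})=0$ gives $LU=-\frac{np^2}{2a}\,U$.

The substitutions $f(x)\mapsto c\,f(sx+y)$, with $c\ne0$, $s>0$ and $y\in\R^d$,
preserve $\G_n$ and multiply each of $U,V,W$ by $|c|^ps^{-d}$. (For $U$, note that
$P(sx+y)$ has top part $s^nP_n$, while $a$ becomes $s^2a$.) They bring any
$f\in\G_n$ to the form $PG_{1,0}$, with $P$ on the unit sphere of the
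finite-dimensional space of polynomials of degree at most $n$.

We prove by induction that $V\le K^pW$ on $\G_n$. On $\G_0$ there is equality,
because every element is obtained from $g$ by a substitution. Let $n\ge1$ and
$\eps>0$. The ratio $(V-\eps U)/W$ is invariant under the substitutions and
continuous on the sphere, so it attains its maximum $M$ over $\G_n$ at some
$f_*=P_*G_{1,0}$. The function
\[
(a,b)\longmapsto(V-\eps U-MW)(P_*G_{a,b})
\]
is nonpositive and vanishes at $(1,0)$. At this point its $a$-derivative is zero
and its $b$-Laplacian is nonpositive. By Lemma~\ref{lem:L},
\[
0\ \ge\ LV-\eps LU-M\,LW\ \ge\ \tfrac12\,\eps np^2\,U(f_*).
\]
Hence $U(f_*)=0$, that is, $f_*\in\G_{n-1}$. By the induction hypothesis,
$M=V(f_*)/W(f_*)\le K^p$. So $V-\eps U\le K^pW$ on $\G_n$, and letting
$\eps\to0$ completes the induction.

Finally, the span of the Hermite functions is dense in the Schwartz space
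\cite[Appendix to Sec.~V.3]{RS}. Any $f\in L^p\cap L^2$ is therefore the limit,
in both norms, of functions $f_j\in\bigcup_n\G_n$. By Plancherel's theorem,
$\wh f_j\to\wh f$ almost everywhere along a subsequence, and Fatou's lemma
concludes the proof.
\end{proof}

\subsection{From norms to entropies}

Exchanging $\Psi$ and $\wh\Psi$ if necessary, assume $\alpha\ge\beta$, and let
$\mu=\max\{\alpha,1/2\}$. Then $\alpha\le\mu$, and $\beta\le\tilde\mu$ by the
definition of $\D$. By \eqref{eq:mono}, it suffices to prove
\begin{equation}\label{eq:conj}
N_\mu(\Psi)\,N_{\tilde\mu}(\wh\Psi)\ge B(\mu)
\end{equation}
when both factors are finite. If $\mu<1$, take $p=2\mu$. Then $\Psi\in L^p$, and
\eqref{eq:N} and Lemma~\ref{lem:HY} give
\[
N_\mu(\Psi)\,N_{\tilde\mu}(\wh\Psi)
=\bigl(\|\Psi\|_p/\|\wh\Psi\|_q\bigr)^{1/(d\theta)}\ge K^{-1/(d\theta)}=B(\mu).
\]
If $\mu>1$, apply the same argument to $\wh\Psi$ with $p=2\tilde\mu$.

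There remains $\mu=1$. For Schwartz states it follows by letting $\mu\to1$. For a
general state $N_\lambda$ may be discontinuous at $1$, and we combine two
standard devices: typical sets \cite[Ch.~3]{CT} and a concentration estimate of
Donoho--Stark type \cite{DS}. Fix $p$ and real numbers $h>H_1(\Psi)$,
$h'>H_1(\wh\Psi)$. On $\R^{md}$, let
\[
\Phi=\Psi^{\otimes m},\qquad E=\{|\Phi|^2\ge e^{-mh}\},\qquad
F=\{|\wh\Phi|^2\ge e^{-mh'}\},\qquad f=1_E\Phi .
\]
These sets have measures $|E|\le e^{mh}$ and $|F|\le e^{mh'}$. By the law of
large numbers, $\|\Phi-f\|_2\to0$ and $\|1_F\wh\Phi\|_2\to1$ as $m\to\infty$, so
$\|1_F\wh f\|_2\to1$. On the other hand, H\"older's inequality and
Lemma~\ref{lem:HY} in dimension $md$ give
\[
\|1_F\wh f\|_2\le|F|^\theta\|\wh f\|_q\le|F|^\theta K^m\|f\|_p
\le|F|^\theta K^m|E|^\theta\le\bigl(e^{h+h'}B(p/2)^{-d}\bigr)^{m\theta}.
\]
Therefore $e^{h+h'}\ge B(p/2)^d$. Letting $p\to2$, and $h,h'$ decrease to the two
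entropies, proves \eqref{eq:conj} for $\mu=1$. \qed

\section{Proof of Result \ref{res:2}}
\label{app:2}

By symmetry, assume $\alpha\ge\beta$. In $\D_0$ this implies
$\alpha>\max\{1,\tilde\beta\}$. Choose $q$ with
$\max\{2,2\tilde\beta\}<q<2\alpha$, so that $1<p<\min\{2,2\beta\}$. Let
\[
f_t(x)=g(x)+t^{d/q}g(tx),\qquad\text{so that}\qquad
\wh f_t(\xi)=g(\xi)+t^{-d/p}g(\xi/t).
\]
The second term of $f_t$ has $L^r$ norm $t^{d/q-d/r}\|g\|_r$, and that of
$\wh f_t$ has $L^p$ norm $\|g\|_p$. Hence, as $t\to\infty$,
\[
\|f_t\|_2\to\|g\|_2,\qquad \|f_t\|_{2\alpha}\to\infty,\qquad
\|\wh f_t\|_p\le2\|g\|_p .
\]
Put $\Psi_t=f_t/\|f_t\|_2$. Since $\alpha>1>p/2$, Eqs.~\eqref{eq:N} and
\eqref{eq:mono} show that $N_\alpha(\Psi_t)\to0$, while
$N_\beta(\wh\Psi_t)\le N_{p/2}(\wh\Psi_t)$ stays bounded. \qed

\section{Proof of Result \ref{res:3}}
\label{app:3}

\emph{Indices in $\D$.} We need the classical Hausdorff--Young inequalities for
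$\Psi\in\ell^2(\Zset^d)$,
\begin{equation}\label{eq:series}
\|\wh\Psi\|_q\le(2\pi)^{-d\theta}\|\Psi\|_p,\qquad
\|\Psi\|_q\le(2\pi)^{-d\theta}\|\wh\Psi\|_p .
\end{equation}
They are immediate for $p=1$. For $p>1$ they follow from Lemma~\ref{lem:HY}, as
we now recall. By truncation and Fatou's lemma, we may take $\Psi$ finitely
supported. Let $g_t(x)=g(tx)$ and $f(x)=\sum_k\Psi(k)g_t(x-k)$, so that
$\wh f=(2\pi)^{d/2}\,\wh\Psi\,\wh g_t$. As $t\to\infty$, the peaks of $f$
separate, and the widening Gaussian $|\wh g_t|^r$ averages the continuous
periodic function $|\wh\Psi|^r$. Thus, for $1\le r<\infty$,
\[
\frac{\|f\|_r}{\|g_t\|_r}\to\|\Psi\|_r,\qquad
\frac{\|\wh f\|_r}{\|\wh g_t\|_r}\to(2\pi)^{d/2-d/r}\|\wh\Psi\|_r .
\]
Lemma~\ref{lem:HY} is an equality for $g_t$ and for $\wh g_t$, so applying it to
$f$ and to $\wh f$ gives \eqref{eq:series} in the limit. The second part of
Appendix~\ref{app:1} now applies, with \eqref{eq:series} in place of
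Lemma~\ref{lem:HY} and $2\pi$ in place of $B$.

\medskip\noindent
\emph{Indices in $\D_0$.} Since $\D_0$ is open, \eqref{eq:mono} allows us to
lower the indices slightly and assume that neither equals $1$. Let $\psi$ be one
of the states of Result~\ref{res:2}, and let
$\Psi_\delta(k)=\delta^{d/2}\psi(\delta k)$. By Poisson summation,
\[
\wh\Psi_\delta(\xi)=\delta^{-d/2}\sum_{j\in\Zset^d}
\wh\psi\bigl((\xi+2\pi j)/\delta\bigr).
\]
As $\delta\to0$, the sum over $j\ne0$ is exponentially small, uniformly on
$[-\pi,\pi)^d$. This and the convergence of Riemann sums give, for
$1\le r<\infty$,
\[
\delta^{d/2-d/r}\|\wh\Psi_\delta\|_r\to\|\wh\psi\|_r,\qquad
\delta^{d/r-d/2}\|\Psi_\delta\|_r\to\|\psi\|_r .
\]
In particular $\|\Psi_\delta\|_2\to1$. After normalizing $\Psi_\delta$, we obtain
$\delta N_\alpha(\Psi_\delta)\to N_\alpha(\psi)$ and
$\delta^{-1}N_\beta(\wh\Psi_\delta)\to N_\beta(\wh\psi)$. The product thus tends
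to $N_\alpha(\psi)N_\beta(\wh\psi)$, which can be made arbitrarily small. \qed

\begin{thebibliography}{99}

\bibitem{ZPV} S.~Zozor, M.~Portesi, C.~Vignat, Some extensions of the uncertainty
principle, Physica A 387 (2008) 4800--4808; arXiv:0709.3011.

\bibitem{Bia} I.~Bialynicki-Birula, Formulation of the uncertainty relations in
terms of the R\'enyi entropies, Physical Review A 74 (2006) 052101.

\bibitem{ZV} S.~Zozor, C.~Vignat, On classes of non-Gaussian asymptotic
minimizers in entropic uncertainty principles, Physica A 375 (2007) 499--517.

\bibitem{Bec} W.~Beckner, Inequalities in Fourier analysis, Annals of Mathematics
102 (1975) 159--182.

\bibitem{BM} I.~Bialynicki-Birula, J.~Mycielski, Uncertainty relations for
information entropy in wave mechanics, Communications in Mathematical Physics 44
(1975) 129--132.

\bibitem{Bab} K.~I. Babenko, An inequality in the theory of Fourier integrals,
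Izv. Akad. Nauk SSSR Ser. Mat. 25 (1961) 531--542.

\bibitem{Lie} E.~H. Lieb, Gaussian kernels have only Gaussian maximizers,
Inventiones Mathematicae 102 (1990) 179--208.

\bibitem{Jan} S.~Janson, On complex hypercontractivity, Journal of Functional
Analysis 151 (1997) 270--280.

\bibitem{Hu} Y.~Hu, Analysis on Gaussian Spaces, World Scientific, 2016.

\bibitem{IV} P.~Ivanisvili, A.~Volberg, From discrete flow of Beckner to
continuous flow of Janson in complex hypercontractivity, arXiv:1709.08095 (2017).

\bibitem{QX} H.~Qiu, X.~Xiong, Noncommutative sharp Hausdorff--Young
inequalities, arXiv:2609.10424 (2026).

\bibitem{WW} A.~Wigderson, Y.~Wigderson, The uncertainty principle: variations on
a theme, Bulletin of the American Mathematical Society 58 (2021) 225--261.

\bibitem{HLW} L.~Huang, Z.~Liu, J.~Wu, Quantum smooth uncertainty principles for
von Neumann bi-algebras, arXiv:2107.09057 (2021).

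\bibitem{Tan} Y.~Tang, A simple observation on Heisenberg-like uncertainty
principles, arXiv:2304.13450 (2023).

\bibitem{RS} M.~Reed, B.~Simon, Methods of Modern Mathematical Physics, vol.~I:
Functional Analysis, Academic Press, 1980.

\bibitem{CT} T.~M. Cover, J.~A. Thomas, Elements of Information Theory, John
Wiley \& Sons, 1991.

\bibitem{DS} D.~L. Donoho, P.~B. Stark, Uncertainty principles and signal
recovery, SIAM Journal on Applied Mathematics 49 (1989) 906--931.

\end{thebibliography}
\end{document}
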